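\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\End}{\mathrm{end}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\Ds}{\mathcal{D}^s(M)}
\newcommand{\Dm}{\mathcal{D}^s_\mu(M)}
\newcommand{\He}{\mathcal{H}_e}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{example}{Example}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{A Chow--Rashevski theorem for incompressible flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

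\begin{document}

\maketitle

\begin{abstract}
We consider a closed connected manifold of dimension $d\geq2$, with a smooth volume form and a smooth bracket-generating distribution. We prove that every smooth volume-preserving diffeomorphism isotopic to the identity is the time-one map of a smooth time-dependent vector field which is both divergence-free and tangent to the distribution. The same holds in the Sobolev class $H^s$, for integers $s>d/2+1$, without loss of derivatives, and the resulting right-invariant sub-Riemannian distance induces the $H^s$ topology. We also show that, when a divergence-free velocity is subjected to at most $d-2$ scalar linear differential equations with smooth coefficients, exact reachability of the whole group is equivalent to two finite-dimensional conditions, one on the frame bundle and one in cohomology.
\end{abstract}

\tableofcontents

\section{Introduction}
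This article determines the configurations that an incompressible fluid can reach when its particles obey a nonholonomic constraint. Since the works of Arnol'd \cite{A} and of Ebin and Marsden \cite{EM}, a motion of an ideal fluid filling a closed manifold $M$ is regarded as a curve in the group of volume-preserving diffeomorphisms of $M$. Arguill\`ere and Tr\'elat developed in \cite{AT} the sub-Riemannian geometry of groups of Sobolev diffeomorphisms, and proposed it as a basis for the study of fluids with nonholonomic constraints. The first question raised by such a fluid is that of its configuration space. If the velocity must be divergence-free and tangent to a distribution $\Delta$ at every instant, can all volume-preserving diffeomorphisms isotopic to the identity still be attained?

For a single particle, the Chow--Rashevski theorem says that a bracket-generating constraint does not restrict the attainable positions. For a compressible medium, the corresponding statement was conjectured by Khesin and Lee, who proved it for densities (see \cite{KL}). It was established for smooth diffeomorphisms by Agrachev and Caponigro (see \cite{AC}, and \cite{GS} for manifolds with boundary). The $H^s$ version, together with the equality of the sub-Riemannian and manifold topologies, is \cite[Theorem 6]{AT}. These results apply to volume-preserving targets, but the flows they provide need not preserve volume at intermediate times.

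\medskip

Incompressibility creates two obstacles.

The first is algebraic. The proofs in \cite{AC,AT} multiply horizontal vector fields by arbitrary functions, and this destroys the divergence-free condition. When $\Delta$ has rank two, a horizontal divergence-free field consists of two functions tied by one differential equation, whatever the dimension of $M$.

The second is analytic. To use the inverse function theorem on a group of $H^s$ diffeomorphisms, one needs differentiable horizontal vector fields on that group. In the Riemannian case these come from the Leray projector, and the argument of \cite{EM} uses the ellipticity of the Laplacian. The projector onto horizontal divergence-free fields (see \cite{KL}) is built from a sub-Laplacian, which is not elliptic.

To our knowledge, no exact reachability theorem was available in this situation. On groups of volume-preserving diffeomorphisms, approximate controllability by finitely many fields is studied by Agrachev and Kazandjian in \cite{AK}. The closest exact result for a space of velocities which is not a module is due to Abdelgalil and Georgiou \cite{AG}. It factors smooth diffeomorphisms into optimal transport maps, and thus concerns gradient velocities and the full group.

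\medskip

We answer the question positively, for every smooth bracket-generating distribution, possibly of varying rank, on a closed connected manifold of dimension $d\geq2$ (Theorem \ref{thm_chow}). Smooth targets are reached with smooth velocities. Targets of class $H^s$, with $s>d/2+1$ an integer, are reached with velocities of class $H^s$, and targets close to the identity are reached by short curves. The method also applies to constraints that are not pointwise. If at most $d-2$ scalar linear differential equations of any order are added to incompressibility, then exact reachability holds if and only if the flows have dense orbits on unimodular frames and the velocities realize all fluxes (Theorem \ref{thm_general}). In both settings, when all configurations are reachable, the constraint does not change the weak homotopy type of the space of paths joining two of them (Theorem \ref{thm_homotopy}).

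The main idea is to use only a part of the horizontal space. Away from the characteristic set of the sub-Laplacian, one can construct pseudodifferential operators of order zero whose values are exactly horizontal and divergence-free. Such operators define smooth vector fields on the group. Each of them misses some frequencies and some directions, but finitely many conjugates by horizontal flows form an elliptic system. Its cokernel is then finite-dimensional, and Lie brackets show that only cohomology can prevent one from removing it. Conjugation by reachable diffeomorphisms is also used in \cite{AC}, and linearizing along a nontrivial loop is the principle of Coron's return method (see \cite{C}).

\medskip

Section \ref{sec_setting} contains the definitions, and Section \ref{sec_results} the three theorems. In Section \ref{sec_section} we construct local sections of the end-point mapping under an ellipticity assumption, and deduce Theorems \ref{thm_general} and \ref{thm_homotopy}. In Section \ref{sec_chow} we verify this assumption for bracket-generating distributions. The appendix proves the smoothness of conjugated pseudodifferential operators.

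\section{Sub-Riemannian structures on groups of volume-preserving diffeomorphisms}\label{sec_setting}
Throughout, $M$ is a smooth closed connected manifold of dimension $d\geq2$, $\mu$ is a smooth volume form, and $s>d/2+1$ is an integer. We fix a Riemannian metric with volume form $\mu$, and an embedding $M\subset\R^m$. The divergence is taken with respect to $\mu$, and $\Lie$ denotes the Lie derivative. Pseudodifferential operators are classical, and map real sections to real sections.

\subsection{The manifold $\Dm$}
Let $\Ds$ be the connected component of $e=\mathrm{id}_M$ in the group of diffeomorphisms of class $H^s$, and let $\Dm$ be the connected component of $e$ in the subgroup preserving $\mu$. We write $\fg$ for the space of smooth divergence-free vector fields, and $\fg^s$ for the space of those of class $H^s$. The Leray projector $P$, that is, the $L^2$-orthogonal projector onto divergence-free fields, is a pseudodifferential operator of order $0$. Its principal symbol at $(x,\xi)$ is the orthogonal projector onto $\xi^\perp=\ker\xi\subset T_xM$.

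We use the following facts (see \cite{EM,IKT}). The set $\Ds$ is a topological group and a smooth submanifold of $H^s(M,\R^m)$, in which smooth diffeomorphisms are dense. The subgroup $\Dm$ is a smooth submanifold, with $T_\varphi\Dm=\fg^s\circ\varphi$. Right translations are smooth, and so are left translations by smooth diffeomorphisms. For integers $0\leq\sigma\leq s$, the action $R_\varphi f=f\circ\varphi$ on $H^\sigma(M)$ is jointly continuous, and the operator norms of $R_\varphi^{\pm1}$ are locally bounded. Moreover, every vector field $Y$ of class $L^1$ in time and $H^s$ in space has a flow in $\Ds$, which depends continuously on $(t,Y)$ (see \cite{BV}).

By Moser's argument \cite{M}, a smooth volume-preserving diffeomorphism which is smoothly isotopic to $e$ is so through volume-preserving diffeomorphisms. We denote the group of these diffeomorphisms by $\mathcal{D}^\infty_\mu(M)$.

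\subsection{Horizontal curves and sub-Riemannian distance}
Let $\fh$ be a linear subspace of $\fg$, and let $\He$ be its closure in $\fg^s$. It defines a strong right-invariant sub-Riemannian structure in the sense of \cite{AT}.

\begin{definition}
A \emph{horizontal curve} is a solution of $\dot\varphi(t)=Y(t)\circ\varphi(t)$ with $Y\in L^2(0,1;\He)$. Its \emph{length} is $\int_0^1\Vert Y(t)\Vert_{H^s}\,\d t$. The infimum of the lengths of horizontal curves joining two points is their distance $d_{SR}\in[0,+\infty]$. When $\varphi(0)=e$, we set $\End(Y)=\varphi(1)$. The image of the mapping $\End$ is the \emph{reachable set} $\mathcal{R}(e)$.
\end{definition}

We denote by $Y*Y'$ the concatenation of $Y$ followed by $Y'$, and by $\overline Y(t)=-Y(1-t)$ the reversal of $Y$. Then $\End(Y*Y')=\End(Y')\circ\End(Y)$ and $\End(\overline Y)=\End(Y)^{-1}$, so that $\mathcal{R}(e)$ is a subgroup of $\Dm$.

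Let $G\subset\mathcal{D}^\infty_\mu(M)$ be the group generated by the time-one maps $\exp(Y)$, $Y\in\fh$. For $g\in G$ and $\varepsilon\in(0,+\infty]$, we set
$$
\ell(g)=\inf\Big\{\sum_i\Vert Y_i\Vert_{H^s}\ \Big|\ g=\exp(Y_k)\circ\dots\circ\exp(Y_1),\ Y_i\in\fh\Big\}
$$
and $G_\varepsilon=\{g\in G\mid\ell(g)<\varepsilon\}$. We have $\ell(g^{-1})=\ell(g)$, $\ell(g\circ g')\leq\ell(g)+\ell(g')$ and $G_\infty=G$.

\begin{example}\label{ex_delta}
Let $X_1,\dots,X_r$ be smooth vector fields on $M$, and let $\Delta_x$ be the span of their values at $x$. We set
$$
\fh_\Delta=\Big\{Y=\sum_{i=1}^ru_iX_i\ \Big|\ u_i\in\mathcal{C}^\infty(M),\ \dv Y=0\Big\}.
$$
For $\fh=\fh_\Delta$, every element of $\He$ is divergence-free and everywhere tangent to $\Delta$.
\end{example}

\begin{example}\label{ex_pde}
Let $C_1,\dots,C_k$ be linear differential operators from vector fields to functions, of any order and with smooth coefficients. We may take
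$\fh=\{Y\in\fg\mid C_1Y=\dots=C_kY=0\}$.
\end{example}

\subsection{Admissible operators}
\begin{definition}
An \emph{admissible operator} is a pseudodifferential operator $A$ of order at most $0$, from $\mathcal{C}^\infty(M,\R^p)$ for some $p$ to vector fields, whose range is contained in $\fh$. We write $\sigma_A$ for its symbol of order $0$. For $\xi\in T^*_xM\setminus\{0\}$, we denote by $S(x,\xi)\subset T_xM\otimes\CC$ the sum of the ranges of $\sigma_A(x,\xi)$ over all admissible $A$. The space $\fh$ is \emph{thick} if $S(x,\xi)\neq\{0\}$ for at least one $(x,\xi)$.
\end{definition}

Since $\dv\circ A=0$, the space $S(x,\xi)$ is contained in $\xi^\perp_\CC=\xi^\perp\otimes\CC$. An admissible operator extends continuously from $H^s(M,\R^p)$ to $\He$. If $A$ and $A'$ are admissible, so is $(f,f')\mapsto Af+A'f'$.

For $g\in G$, we define the operator $g^*A$ by $(g^*A)f=g^*\big(A(f\circ g^{-1})\big)$. It is pseudodifferential, with symbol $\d g(x)^{-1}\sigma_A(g(x),\xi\circ\d g(x)^{-1})$. Accordingly, we set
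$$
(g^*S)(x,\xi)=\d g(x)^{-1}S\big(g(x),\xi\circ\d g(x)^{-1}\big).
$$

\begin{definition}
A subset $G'\subset G$ is \emph{elliptic} if $\sum_{g\in G'}(g^*S)(x,\xi)=\xi^\perp_\CC$ for every $x\in M$ and every $\xi\in T_x^*M\setminus\{0\}$.
\end{definition}

The next lemma follows from a counting argument which goes back to Gromov (see \cite[Section 2.3.8]{G}).

\begin{lemma}\label{lem_thick}
In Example \ref{ex_pde}, if $k\leq d-2$, then $\fh$ is thick.
\end{lemma}

\begin{proof}
Let $q$ be the order of $C=(\dv,C_1,\dots,C_k)$, and let $C^*$ be its formal adjoint. In a chart, we look for a differential operator $D$ of order at most $p$, from vector fields to functions, such that $DC^*=0$. This is a homogeneous linear algebraic system, with smooth coefficients, for the $d\binom{p+d}{d}$ coefficients of $D$. It has $(k+1)\binom{p+q+d}{d}$ equations. As $k+1<d$, there are more unknowns than equations for large $p$. On the open set where its rank is maximal, the system has a nonzero smooth solution with compact support. Then $D^*\neq0$ and $CD^*=0$. If $p'$ is the exact order of $D^*$ and $\triangle$ is the Riemannian Laplacian, the operator $D^*(1-\triangle)^{-p'/2}$ is admissible and its symbol is not identically zero.
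\end{proof}

For an operator $A$ and a diffeomorphism $\varphi$, we write $A^\varphi f=\big(A(f\circ\varphi^{-1})\big)\circ\varphi$.

\begin{proposition}\label{prop_conj}
Let $A$ be a scalar pseudodifferential operator of order at most $0$. The mapping $\varphi\mapsto A^\varphi$ is smooth from $\Ds$ to the Banach space of bounded operators on $H^s(M)$.
\end{proposition}

Such a result is proved in \cite{BBCEK} for operators of order at least one. Appendix \ref{app} gives a proof of the version stated here. Applying it to the components in $\R^m$ of an admissible operator $A$, we see that $(\varphi,f)\mapsto A^\varphi f$ is a smooth family of horizontal vector fields on $\Dm$, parametrized by $f\in H^s(M,\R^p)$.

\section{Reachability properties}\label{sec_results}
\subsection{Flows tangent to a bracket-generating distribution}
The family $(X_1,\dots,X_r)$ is \emph{bracket-generating} if these fields and their iterated Lie brackets span $T_xM$ at every $x$. Our main result is the following.

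\begin{theorem}\label{thm_chow}
Let $(X_1,\dots,X_r)$ be bracket-generating, and let $\fh=\fh_\Delta$.
\begin{enumerate}
\item We have $\mathcal{R}(e)=\Dm$. Thus every $\varphi\in\Dm$ is the time-one map of a vector field of class $L^2$ in time and $H^s$ in space, which is divergence-free and tangent to $\Delta$.
\item If $\varphi\in\mathcal{D}^\infty_\mu(M)$, this vector field can be chosen smooth on $[0,1]\times M$, with values in $\fh_\Delta$.
\item The distance $d_{SR}$ induces the manifold topology of $\Dm$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec_chow}. The fields $X_i$ need not preserve $\mu$, and no assumption is made on the rank or on the growth vector of $\Delta$.

\begin{remark}
By \cite[Theorem 1]{AT}, two diffeomorphisms at finite distance are joined by a minimizing horizontal curve. Hence, in the situation of Theorem \ref{thm_chow}, any two elements of $\Dm$ are joined by a minimizing geodesic. Besides, by the third item, a continuous path in $\Dm$ is uniformly continuous for $d_{SR}$. Subdividing it, we can approximate it uniformly by horizontal curves with the same end-points.
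\end{remark}

\subsection{Flows under linear differential constraints}
For a general subspace $\fh\subset\fg$, we introduce two conditions.
\begin{itemize}
\item[(F)] For all $x,y\in M$, every linear map $T_xM\to T_yM$ preserving $\mu$ is a limit of differentials $\d g(x)$ with $g\in G$.
\item[(H)] Every smooth closed one-form $\alpha$ such that $\int_M\alpha(Y)\,\mu=0$ for all $Y\in\fh$ is exact.
\end{itemize}
Condition (F) says that all orbits of $G$ in the bundle of unimodular frames are dense. By Poincar\'e duality, (H) says that the fluxes $[\iota_Y\mu]$, $Y\in\fh$, fill the de Rham cohomology of degree $d-1$.

\begin{theorem}\label{thm_general}
Let $\fh\subset\fg$ be thick; this is the case in Example \ref{ex_pde} whenever $k\leq d-2$. The following properties are equivalent:
\begin{enumerate}
\item[(i)] $\mathcal{R}(e)=\Dm$;
\item[(ii)] every element of $\mathcal{D}^\infty_\mu(M)$ is the time-one map of a smooth time-dependent vector field with values in $\fh$;
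\item[(iii)] conditions {\rm(F)} and {\rm(H)} hold.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof shows that (F) holds as soon as $\mathcal{R}(e)$ is dense. Hence, if $\fh$ is thick and the first Betti number of $M$ vanishes, approximate reachability implies exact reachability.
\end{remark}

\begin{example}
On the flat torus $(\R/2\pi\mathbb{Z})^3$, let $\fh$ consist of the divergence-free fields with zero vertical vorticity, that is, $\partial_1Y^2=\partial_2Y^1$. It contains the constant fields, so (H) holds and $G$ contains the translations. It also contains $\sin x_3\,\partial_i$ and $\sin x_i\,\partial_3$ for $i=1,2$. Their flows fix the origin, where their differentials generate $SL(3,\R)$. Thus (F) holds, and every element of $\mathcal{D}^\infty_\mu(M)$ is produced by a smooth incompressible flow without vertical vorticity.
\end{example}

\subsection{The space of horizontal curves}
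For $\varphi\in\Dm$, we identify the set of horizontal curves from $e$ to $\varphi$ with the subset $\End^{-1}(\varphi)$ of $L^2(0,1;\He)$. The finite-dimensional counterpart of the next statement is due to Sarychev \cite{S}.

\begin{theorem}\label{thm_homotopy}
Assume that $\fh$ is thick and that $\mathcal{R}(e)=\Dm$, as is the case in Theorem \ref{thm_chow}. For every $\varphi\in\Dm$, the inclusion of $\End^{-1}(\varphi)$ in the space of continuous paths from $e$ to $\varphi$ in $\Dm$ is a weak homotopy equivalence.
\end{theorem}

\section{Local sections of the end-point mapping}\label{sec_section}
In this section, $\fh$ is an arbitrary subspace of $\fg$.

\subsection{The linearized problem}\label{sec_linear}
Let $G'\subset G$ be elliptic. The unit cosphere bundle is compact, and having rank $d-1$ is an open condition for symbols with values in $\xi^\perp_\CC$. Hence there are distinct $g_1,\dots,g_n\in G'$ and admissible operators $A_1,\dots,A_n$ such that the symbol of
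\begin{equation}\label{eq_T}
Tf=\sum_{j=1}^n(g_j^*A_j)f_j,\qquad f=(f_1,\dots,f_n),
\end{equation}
has range $\xi^\perp_\CC$ at every $(x,\xi)$. In particular $\{g_1,\dots,g_n\}$ is elliptic. The operator
$$
W=TT^*+I-P
$$
is self-adjoint and elliptic of order $0$. Since $PT=T$, it commutes with $P$ and equals $TT^*$ on $\fg$. By elliptic theory, the image of the smooth functions under $T$ has finite codimension in $\fg$, and
\begin{equation}\label{eq_ker}
\ker W=\{\alpha\in\fg\mid T^*\alpha=0\}
\end{equation}
is finite-dimensional. The following lemma will allow us to remove this kernel.

\begin{lemma}\label{lem_coker}
Let $\varepsilon\in(0,+\infty]$. Assume that {\rm(H)} holds and that $G_{\varepsilon/4}$ is elliptic. If $\alpha\in\fg$ is $L^2$-orthogonal to $g^*Y$ for all $g\in G_\varepsilon$ and $Y\in\fh$, then $\alpha=0$.
\end{lemma}

\begin{proof}
We identify $\alpha$ with a one-form by means of the metric. Let $\mathfrak{a}$ be the span of the fields $g^*Y$ with $g\in G_{\varepsilon/4}$ and $Y\in\fh$. By the above, $\mathfrak{a}$ has finite codimension in $\fg$.

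Let $U=g^*Y$ and $U'=g'^*Y'$ be two such fields. Since $\exp(tU)=g^{-1}\circ\exp(tY)\circ g$, the diffeomorphism $g'\circ\exp(tU)$ belongs to $G_\varepsilon$ for small $t$. Thus $\alpha$ is orthogonal to $\exp(tU)^*U'$, and by differentiation to $[U,U']$. Consequently the bilinear form
$$
b(U,U')=\int_M\d\alpha(U,U')\,\mu=-\int_M\alpha([U,U'])\,\mu
$$
on $\fg$ vanishes on $\mathfrak{a}\times\mathfrak{a}$, and its kernel has finite codimension. If $U$ is in this kernel, then $\iota_U\d\alpha$ is exact by the Hodge decomposition, and so $\Lie_U\d\alpha=0$. It follows that $U\mapsto\Lie_U\d\alpha$ has finite rank on $\fg$.

Take coordinates centered at any point, in which $\mu=\d x_1\wedge\dots\wedge\d x_d$. For $i\neq j$ and $f$ compactly supported in the chart, set $U_f=(\partial_jf)\partial_i-(\partial_if)\partial_j\in\fg$. The differential operator $f\mapsto\Lie_{U_f}\d\alpha$ has finite rank, hence is zero. Taking $f$ polynomial of degree at most two near the origin, we find that $\d\alpha$ is locally invariant under all divergence-free affine vector fields.

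If $d\geq3$, no nonzero two-form is invariant under $\mathfrak{sl}(d,\R)$, so $\d\alpha=0$. If $d=2$, then $\d\alpha=c\mu$ with $c$ constant, and $c=0$ by the Stokes formula. In both cases $\alpha$ is closed. It is orthogonal to $\fh$, hence exact by (H). As it is also divergence-free, it vanishes.
\end{proof}

\subsection{Construction of a local section}
\begin{proposition}\label{prop_section}
Assume that {\rm(H)} holds, and let $\{g_1,\dots,g_n\}\subset G$ be elliptic. There exist an open neighborhood $\mathcal{U}$ of $e$ in $\Dm$ and a continuous mapping $\psi\mapsto Y^\psi$ from $\mathcal{U}$ to $L^2(0,1;\He)$ such that $\End(Y^\psi)=\psi$. When $\psi$ is smooth, $Y^\psi$ is smooth on $[0,1]\times M$, takes its values in $\fh$, and vanishes near $t=0$ and $t=1$.

If moreover $G_\varepsilon$ is elliptic for every $\varepsilon>0$, then for any $\eta>0$ these objects can be chosen so that the flow of every $Y^\psi$ has length at most $2\sum_{j=1}^n\ell(g_j)+\eta$.
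\end{proposition}

\begin{proof}
We proceed in three steps.

\medskip\noindent\textbf{Step 1: a right inverse.}
Choose $T$ as in \eqref{eq_T}. If $\ker W$ contains some $\alpha\neq0$, Lemma \ref{lem_coker} with $\varepsilon=+\infty$ gives $g\in G$ and $Y\in\fh$ such that $g^*Y$ is not orthogonal to $\alpha$. We add to \eqref{eq_T} the term $g^*A$, where $Af=(\int_Mf\mu)Y$ is smoothing and admissible. By \eqref{eq_ker}, the dimension of $\ker W$ decreases. After finitely many additions we have a list $(g_j,A_j)_{1\leq j\leq N}$ for which $\ker W=\{0\}$.

The number of additions is at most the initial dimension of $\ker W$. If every $G_\varepsilon$ is elliptic, we can apply Lemma \ref{lem_coker} with any $\varepsilon>0$, and so arrange that $\sum_{j>n}\ell(g_j)<\eta/4$.

Now $W^{-1}$ is a pseudodifferential operator of order $0$ commuting with $P$. The operator $B=T^*W^{-1}$ is of order $0$, and $TBw=w$ for all $w\in\fg^s$.

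\medskip\noindent\textbf{Step 2: the inverse function theorem.}
Let $\Phi_j^t(\varphi,f_j)$ be the local flow on $\Dm$ of the vector field $\varphi\mapsto A_j^\varphi f_j$. By Proposition \ref{prop_conj}, it is smooth in $(t,\varphi,f_j)$. We set
$$
F_j(\varphi,f_j)=g_j^{-1}\circ\Phi^1_j(g_j\circ\varphi,f_j),\qquad
F(\varphi,f)=F_N(\cdots F_1(\varphi,f_1)\cdots,f_N).
$$
The mapping $F$ is defined and smooth on an open neighborhood of $\Dm\times\{0\}$. We have $F_j(\varphi,0)=\varphi$ and $\partial_{f_j}F_j(e,0)=g_j^*A_j$, whence $\partial_fF(e,0)=T$. Therefore
$$
\Psi(w)=F(e,Bw),\qquad w\in\fg^s,
$$
satisfies $\Psi(0)=e$ and $\d\Psi(0)=I$. It is a diffeomorphism from a neighborhood of $0$ in $\fg^s$ onto a neighborhood $\mathcal{U}$ of $e$ in $\Dm$.

Fix a factorization of each $g_j$ into time-one maps of elements of $\fh$. For $\psi\in\mathcal{U}$, let $f=B\Psi^{-1}(\psi)$. The definition of $F(e,f)$ describes a horizontal curve from $e$ to $\psi$: for $j=1,\dots,N$, we apply the flows that make up $g_j$, follow an integral curve $\varphi_j(t)$ of $\Phi_j$, and apply the flows that make up $g_j^{-1}$. The velocity along $\varphi_j(t)$ is
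\begin{equation}\label{eq_velocity}
A_j\big(f_j\circ\varphi_j(t)^{-1}\big)\in\He.
\end{equation}
It is continuous in $(t,\psi)$, and vanishes for $\psi=e$. We reparametrize each piece by a fixed smooth nondecreasing function which is constant near its end-points, and concatenate. This defines $Y^\psi$. The length estimate follows by choosing nearly optimal factorizations and shrinking $\mathcal{U}$.

\medskip\noindent\textbf{Step 3: smooth targets.}
We use right invariance, following an idea of \cite{EM}. Let $\psi\in\mathcal{U}$ be smooth, and set $w=\Psi^{-1}(\psi)$ and $f=Bw$. Let $Z\in\fg$ and $h_\tau=\exp(\tau Z)$. Since $A^{\varphi\circ h}(f\circ h)=(A^\varphi f)\circ h$, each stage of the construction of $F$ commutes with right composition. In particular,
\begin{equation}\label{eq_equiv}
F(h_\tau,f\circ h_\tau)=\psi\circ h_\tau.
\end{equation}

Consider the operators $B_\tau=R_{h_\tau}B\,(h_\tau)_*$. On smooth fields, the $k$-th derivative of $B_\tau$ in $\tau$ is $R_{h_\tau}B^{(k)}(h_\tau)_*$, where
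$$
B^{(0)}=B,\qquad B^{(k+1)}=ZB^{(k)}-B^{(k)}\Lie_Z.
$$
Each $B^{(k)}$ is of order at most $0$, because $Z$ and $\Lie_Z$ have the same scalar principal symbol. All these derivatives are thus locally bounded as operators on $H^s$, and $\tau\mapsto B_\tau$ is smooth for the operator norm.

Since $\d\Psi(w)$ is invertible, the mapping $(\tau,w')\mapsto(\tau,F(h_\tau,B_\tau w'))$ is a smooth local diffeomorphism near $(0,w)\in\R\times\fg^s$. By \eqref{eq_equiv}, it sends the continuous curve $(\tau,h_\tau^*w)$ to the smooth curve $(\tau,\psi\circ h_\tau)$. Hence $\tau\mapsto h_\tau^*w$ is smooth in $\fg^s$ near $0$, and $\Lie_Z^kw$ is of class $H^s$ for every $k$. Choose finitely many fields $Z_a\in\fg$ spanning all tangent spaces. The operator $\sum_a\Lie_{Z_a}^{2k}$ is elliptic, so $w$ is of class $H^{s+2k}$ for every $k$. Thus $w$ and $f$ are smooth.

The curve $\tau\mapsto(h_\tau,f\circ h_\tau)$ is now smooth. By equivariance again, $(t,\tau)\mapsto\varphi_j(t)\circ h_\tau$ is smooth with values in $H^s(M,\R^m)$. So $t\mapsto Z^k\varphi_j(t)$ is smooth with values in $H^s$, for all $k$ and all $Z\in\fg$. The same elliptic argument shows that $\varphi_j$ is smooth on $[0,1]\times M$. The velocity \eqref{eq_velocity} is then smooth and belongs to $\fh$.
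\end{proof}

\subsection{Proof of Theorems \ref{thm_general} and \ref{thm_homotopy}}
\begin{lemma}\label{lem_global}
If {\rm(H)} holds and $G$ is elliptic, then properties {\rm(i)} and {\rm(ii)} of Theorem \ref{thm_general} hold.
\end{lemma}

\begin{proof}
The group $G$ contains a finite elliptic set, so Proposition \ref{prop_section} applies. The subgroup $\mathcal{R}(e)$ of the connected group $\Dm$ contains $\mathcal{U}$, which gives (i). By subdividing an isotopy, we write any element of $\mathcal{D}^\infty_\mu(M)$ as a product of smooth elements $\psi$ of $\mathcal{U}$. Concatenating the fields $Y^\psi$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_general}]
Assume (iii). By Lemma \ref{lem_global}, it is enough to show that $G$ is elliptic. Fix $(x,\xi)$, and let $\lambda$ be a complex linear form vanishing on all the spaces $(g^*S)(x,\xi)$. Choose an admissible $A$ and $(y,\zeta)$ with $\sigma_A(y,\zeta)\neq0$. Since $d\geq2$, there is a volume-preserving linear map $\Lambda:T_xM\to T_yM$ with $\xi=\zeta\circ\Lambda$. Let $v\in\xi^\perp_\CC$ be a nonzero vector in the range of $\Lambda^{-1}\sigma_A(y,\zeta)$.

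Let $C\in SL(T_xM)$ satisfy $\xi\circ C=\xi$. By (F), the map $\Lambda C^{-1}$ is a limit of differentials $\d g(x)$, and the continuity of $\sigma_A$ gives $\lambda(Cv)=0$. The restrictions of these maps $C$ form the group $SL(\xi^\perp)$, which acts irreducibly on $\xi^\perp_\CC$. Hence $\lambda$ vanishes on $\xi^\perp_\CC$, as required.

Conversely, each of (i) and (ii) implies $\mathcal{D}^\infty_\mu(M)\subset\mathcal{R}(e)$. Approximating velocities by step functions with values in $\fh$, we see that $G$ is dense in $\mathcal{R}(e)$ for the $H^s$ topology, hence for the $\mathcal{C}^1$ topology. The group $\mathcal{D}^\infty_\mu(M)$ acts transitively on the bundle of unimodular frames, because this bundle is connected and the elements of $\fg$ realize all trace-free one-jets. This proves (F).

Suppose that (H) fails for some closed non-exact form $\alpha$. By the Hodge decomposition, there is $Z\in\fg$ with $\int_M\alpha(Z)\,\mu=1$. For $\tau\in\R$, follow the flow of $Z$ up to $\exp(\tau Z)$, and return to $e$ along a horizontal curve. The trajectories of the points of $M$ are loops, all in the same integral homology class $c_\tau$. Integrating $\alpha$ along them and then over $M$, we get $\tau=\mu(M)\langle\alpha,c_\tau\rangle$. This is absurd, since the right-hand side takes only countably many values.
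\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_homotopy}]
By the preceding proof, Proposition \ref{prop_section} applies. For $\varphi\in\Dm$, the mapping $(\psi,Y)\mapsto Y*Y^\psi$ sends $\mathcal{U}\times\End^{-1}(\varphi)$ to $\End^{-1}(\mathcal{U}\circ\varphi)$. In the other direction, we have the mapping $Y\mapsto(\psi,Y*\overline{Y^\psi})$, where $\psi=\End(Y)\circ\varphi^{-1}$.

These two mappings are fiber homotopy inverses. Indeed, each composition appends to $Y$ a velocity $Y'$ followed by its reversal. We replace $Y'$ with $\mathbf{1}_{[0,\tau]}Y'$, let $\tau$ decrease to $0$, and then rescale time. This homotopy is continuous in $L^2$ and preserves end-points.

Thus $\End$ is locally fiber homotopy trivial over a metrizable base. By Dold's theorem \cite{D}, it has the weak covering homotopy property, so its fibers are weakly equivalent to its homotopy fibers. Taking flows maps $L^2(0,1;\He)$ continuously to the space of continuous paths starting at $e$, and commutes with the end-point projections. Both spaces are contractible, so the induced mapping between the fibers is a weak homotopy equivalence.
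\end{proof}

\section{Proof of Theorem \ref{thm_chow}}\label{sec_chow}
From now on, $(X_1,\dots,X_r)$ is bracket-generating and $\fh=\fh_\Delta$. We must verify (H) and find elliptic sets of arbitrarily small total length. We write $\iota_\theta(X\wedge X')=\theta(X)X'-\theta(X')X$ for the contraction of a bivector with a covector.

\subsection{Consequences of hypoellipticity}
Set $\nabla_{SR}f=\sum_i(X_if)X_i$ and $\triangle_{SR}=\dv\nabla_{SR}=-\sum_iX_i^*X_i$. By H\"ormander's theorem \cite{H}, this operator is subelliptic, and its kernel consists of the constants. It is therefore an isomorphism of the Fr\'echet space of smooth functions with zero mean. As in \cite[Proposition 2.8]{KL}, for every smooth field $Y=\sum_iu_iX_i$ we have
\begin{equation}\label{eq_hodge}
Y-\nabla_{SR}\triangle_{SR}^{-1}\dv Y\in\fh.
\end{equation}

\begin{lemma}\label{lem_flux}
Condition {\rm(H)} holds.
\end{lemma}

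\begin{proof}
Let $\alpha$ be closed, with $\int_M\alpha(Y)\,\mu=0$ for all $Y\in\fh$. By \eqref{eq_hodge}, after subtracting an exact form we may assume that $\sum_i\alpha(X_i)X_i\in\fh$. Then $\int_M\sum_i\alpha(X_i)^2\,\mu=0$, so $\alpha$ vanishes on each $X_i$. Being closed, it vanishes on their iterated brackets, and $\alpha=0$.
\end{proof}

\begin{lemma}\label{lem_symbol}
For all $i,j$ and all $(x,\xi)$, the vector $\iota_\xi(X_i\wedge X_j)(x)$ belongs to $S(x,\xi)$.
\end{lemma}

\begin{proof}
We may assume that this vector is nonzero. Then $\xi$ does not vanish on $\Delta_x$, so $(x,\xi)$ belongs to the elliptic set of $\triangle_{SR}$. This set is symmetric under $\xi\mapsto-\xi$, which allows us to choose the following operators real.

Let $E$ be a scalar operator of order $-1$, elliptic at $(x,\xi)$, with microsupport in that elliptic set. Put
$$
Qf=(X_iEf)X_j-(X_jEf)X_i.
$$
Then $Q$ is of order $0$, and its symbol at $(x,\xi)$ is a nonzero multiple of $\iota_\xi(X_i\wedge X_j)(x)$. The leading terms cancel in
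$$
\dv Q=\big([X_j,X_i]+(\dv X_j)X_i-(\dv X_i)X_j\big)E,
$$
which is of order at most $0$ and has its microsupport in the elliptic set. A microlocal parametrix gives an operator $E'$ of order $-2$ such that $K=\triangle_{SR}E'-\dv Q$ is smoothing. The values of $K$ have zero mean, so $\triangle_{SR}^{-1}K$ is well defined and smoothing. Set
$$
A=Q-\nabla_{SR}\big(E'-\triangle_{SR}^{-1}K\big).
$$
The values of $A$ are combinations of the $X_i$, and $\dv A=0$. Thus $A$ is admissible. It differs from $Q$ by an operator of order $-1$.
\end{proof}

For $x\in M$, let $\fh_x$ be the space of germs at $x$ of smooth divergence-free fields of the form $\sum_iu_iX_i$.

\begin{lemma}\label{lem_jets}
Every jet of finite order at $x$ of an element of $\fh_x$ is the jet of an element of $\fh$.
\end{lemma}

\begin{proof}
Let $\lambda$ be a linear form on the $k$-jets of vector fields at $x$, vanishing on $\fh$. We show that it vanishes on $\fh_x$. Define a distribution $q$ on $M$ by
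$$
\langle q,f\rangle=\lambda\big(\nabla_{SR}\triangle_{SR}^{-1}(f-\bar f)\big),
$$
where $\bar f$ is the mean of $f$. By \eqref{eq_hodge}, we have $\lambda(Y)=\langle q,\dv Y\rangle$ for every $Y=\sum_iu_iX_i$. Taking $Y=uX_i$ with $u$ supported away from $x$, we obtain $X_iq=0$ on $M\setminus\{x\}$. The iterated brackets also annihilate $q$ there. Since $M\setminus\{x\}$ is connected, $q$ is a constant $c$ on this set.

Using a cutoff function, extend a germ of $\fh_x$ to a field $Y=\sum_iu_iX_i$ on $M$. Its divergence vanishes near $x$, so $\lambda(Y)=c\int_M\dv Y\,\mu=0$.
\end{proof}

\subsection{A bracket-generating property for bivectors}
The next lemma is the geometric core of the proof. At singular points of $\Delta$, all the bivectors $X_i\wedge X_j$ may vanish. To treat these points together with the others, we work over the field of fractions of formal power series.

\begin{lemma}\label{lem_bivectors}
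At every $x\in M$, the space $\Lambda^2T_xM$ is spanned by the values of the bivector fields
\begin{equation}\label{eq_words}
\Lie_{Y_1}\cdots\Lie_{Y_k}(X_i\wedge X_j),\qquad k\geq0,\quad Y_1,\dots,Y_k\in\fh.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem_jets}, we may take the $Y_a$ in $\fh_x$. One of the $X_i$, say $X_1$, does not vanish at $x$. A multiple of $X_1$ by a positive function is divergence-free near $x$, and we choose coordinates centered at $x$ in which this multiple is $\partial_1$. For each $i$, solving $\partial_1a_i=-\dv X_i$ gives $X_i+a_i\partial_1\in\fh_x$. Hence $\fh_x$ generates the same module of germs as the $X_i$, and the Lie algebra generated by $\fh_x$ spans $T_xM$.

We replace all germs with their Taylor series. Let $\mathcal{O}=\R[[x_1,\dots,x_d]]$, let $\KK$ be its field of fractions, and let $V=\KK^d$ be the space of vector fields with coefficients in $\KK$. Denote by $V_\Delta\subset V$ the $\KK$-span of the $X_i$, which is also that of $\fh_x$. Denote by $\mathcal{B}\subset\Lambda^2V$ the $\KK$-span of the fields \eqref{eq_words}, with $Y_a\in\fh_x$. We call a $\KK$-subspace \emph{stable} if it is preserved by $\Lie_Y$ for all $Y\in\fh_x$. Thus $\mathcal{B}$ is stable and contains $\Lambda^2V_\Delta$. By the first paragraph,
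\begin{equation}\label{eq_stable}
\text{the only stable subspace of $V$ containing $V_\Delta$ is $V$.}
\end{equation}
In particular $\dim V_\Delta\geq2$, since otherwise $V_\Delta=\KK\partial_1$ would be stable.

\medskip\noindent\textbf{Step 1: invariance under shears.}
For $X\in V$ and $\theta\in V^*$, set $N_{X,\theta}\beta=X\wedge\iota_\theta\beta$. We claim that
\begin{equation}\label{eq_shear}
N_{X,\theta}\mathcal{B}\subset\mathcal{B}\qquad\text{whenever }X\in V_\Delta\text{ and }\theta(X)=0.
\end{equation}
Let $Y\in\fh_x$, let $f$ be a germ of a function, and choose $a$ with $\partial_1a=-Yf$. Then $U=fY+a\partial_1$ belongs to $\fh_x$, and
$$
\Lie_U\beta=f\Lie_Y\beta+a\Lie_{\partial_1}\beta-N_{Y,\d f}\beta-N_{\partial_1,\d a}\beta.
$$
Hence $N_{Y,\d f}+N_{\partial_1,\d a}$ preserves $\mathcal{B}$. The choice $Y=\partial_1$, $f=x_j$, $a=0$ shows that $N_{\partial_1,\d x_j}$ preserves $\mathcal{B}$ for $j\geq2$. Therefore so does $N_{Y,\d f}-\d f(Y)N_{\partial_1,\d x_1}$. This expression is $\KK$-bilinear in $(Y,\d f)$. It follows that $N_{X,\theta}-\theta(X)N_{\partial_1,\d x_1}$ preserves $\mathcal{B}$ for all $X\in V_\Delta$ and $\theta\in V^*$, which proves \eqref{eq_shear}.

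\medskip\noindent\textbf{Step 2: the equality $\mathcal{B}=\Lambda^2V$.}
The vectors $\iota_\theta\beta$, with $\theta\in V^*$ and $\beta\in\mathcal{B}$, span a stable subspace. It contains $V_\Delta$ because $\dim V_\Delta\geq2$, so it equals $V$.

Fix $X\in V_\Delta\setminus\{0\}$. Let $\zeta\in V^*$ vanish on the subspace $\{Z\in V\mid X\wedge Z\in\mathcal{B}\}$, which contains $V_\Delta$. If $\theta(X)=0$ and $\beta\in\mathcal{B}$, then \eqref{eq_shear} gives $\theta(\iota_\zeta\beta)=-\zeta(\iota_\theta\beta)=0$. Thus $\iota_\zeta\mathcal{B}\subset\KK X$. Choose $X'\in V_\Delta$ independent of $X$, and $\theta'$ with $\theta'(X')=0$ and $\theta'(X)=1$. For $\beta\in\mathcal{B}$, the vector
$$
\iota_\zeta\big(N_{X',\theta'}\beta\big)=\theta'(\iota_\zeta\beta)\,X'
$$
also lies in $\KK X$, so it is zero. Hence $\iota_\zeta\beta=0$. The form $\zeta$ then vanishes on all the vectors $\iota_\theta\beta$, and $\zeta=0$. This shows that $X\wedge V\subset\mathcal{B}$.

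The subspace $\{Z\in V\mid Z\wedge V\subset\mathcal{B}\}$ thus contains $V_\Delta$. It is stable by the Leibniz rule, and \eqref{eq_stable} gives $\mathcal{B}=\Lambda^2V$.

\medskip\noindent\textbf{Step 3: evaluation at $x$.}
Let $\mathcal{I}\subset\mathcal{O}$ be the ideal generated by the determinants, in the basis $(\partial_i\wedge\partial_j)_{i<j}$, of all families of $\binom d2$ fields of the form \eqref{eq_words}. By Step 2, $\mathcal{I}\neq\{0\}$. For $Y\in\fh_x$, there is $c_Y\in\mathcal{O}$ such that
$$
Y\det(\beta_1,\beta_2,\dots)=\sum_a\det(\beta_1,\dots,\Lie_Y\beta_a,\dots)+c_Y\det(\beta_1,\beta_2,\dots).
$$
So the derivation $Y$ preserves $\mathcal{I}$. The derivations preserving $\mathcal{I}$ form a Lie algebra and an $\mathcal{O}$-module. They include $d$ fields independent at $x$, and hence all the $\partial_i$. Differentiating a nonzero element of $\mathcal{I}$ suitably, we obtain an element which does not vanish at $x$. Therefore one of the determinants is nonzero at $x$.
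\end{proof}

\subsection{End of the proof}
By Lemma \ref{lem_bivectors} and compactness, finitely many fields of the form \eqref{eq_words} span $\Lambda^2T_xM$ at every $x$. For each of them, for $\delta>0$ and $a\in\{0,1\}^k$, set
$$
g_{a,\delta}=\exp(\delta a_kY_k)\circ\dots\circ\exp(\delta a_1Y_1).
$$
As $\delta\to0$, we have, uniformly on $M$,
$$
\delta^{-k}\sum_{a\in\{0,1\}^k}(-1)^{k-\vert a\vert}\,g_{a,\delta}^*(X_i\wedge X_j)\longrightarrow\Lie_{Y_1}\cdots\Lie_{Y_k}(X_i\wedge X_j).
$$
Let $G(\delta)$ be the set of all the diffeomorphisms so obtained. Its cardinality is bounded independently of $\delta$, so that
\begin{equation}\label{eq_short}
\sum_{g\in G(\delta)}\ell(g)\leq C\delta.
\end{equation}
For small $\delta$, the bivectors $g^*(X_i\wedge X_j)$, with $g\in G(\delta)$, span $\Lambda^2T_xM$ at every $x$. By Lemma \ref{lem_symbol}, the contraction of $g^*(X_i\wedge X_j)$ with $\xi$ belongs to $(g^*S)(x,\xi)$. Since $\iota_\xi\Lambda^2T_xM=\xi^\perp$, the set $G(\delta)$ is elliptic. In particular $\fh$ is thick, and $G_\varepsilon$ is elliptic for every $\varepsilon>0$.

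The first two items of Theorem \ref{thm_chow} now follow from Lemmas \ref{lem_global} and \ref{lem_flux}. By \eqref{eq_short} and the last part of Proposition \ref{prop_section}, every ball of $d_{SR}$ centered at $e$ contains a neighborhood of $e$ in $\Dm$. Conversely, every neighborhood of $e$ contains such a ball, because the flow depends continuously on the velocity in $L^1(0,1;\fg^s)$. Right translations are homeomorphisms for both topologies, and the third item follows. \qed

\section{Conclusion}
On a closed connected manifold, an incompressible fluid under a bracket-generating constraint has the same configuration space as an unconstrained one, in the smooth class and in $H^s$ for integers $s>d/2+1$. In particular, the least action problem for such a fluid has competitors of finite kinetic energy between any two of these configurations.

Our argument does not give a rate in the third item of Theorem \ref{thm_chow}. The operators of Lemma \ref{lem_symbol} must be taken closer to the characteristic set as $\delta\to0$, and we have no bound on the resulting right inverse. We leave open whether $d_{SR}$ satisfies a H\"older estimate like the one proved in \cite{AT} for compressible flows. We have not treated manifolds with boundary either.

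\appendix
\section{Proof of Proposition \ref{prop_conj}}\label{app}
Let $Z_1,\dots,Z_m$ be the orthogonal projections onto $TM$ of the coordinate vector fields of $\R^m$. A tangent vector $u$ with ambient coordinates $u^i$ satisfies $u=\sum_iu^iZ_i$. The operator $Z_i^\varphi$ is the derivation along $\varphi^*Z_i$, a field of class $H^{s-1}$ which depends smoothly on $\varphi\in\Ds$. Since $s-1>d/2$, functions of class $H^{s-1}$ are multipliers of $H^\sigma(M)$ for $0\leq\sigma\leq s-1$. For these $\sigma$, the mapping $\varphi\mapsto Z_i^\varphi$ is therefore smooth with values in the bounded operators from $H^{\sigma+1}(M)$ to $H^\sigma(M)$.

We identify a function $a$ with the operator of multiplication by $a$, and write $(\ad a)B=aB-Ba$. There are three steps.

\paragraph{Step 1: iterated commutators.}
Let $B$ be a scalar pseudodifferential operator of order at most $k$. For smooth functions $a_1,\dots,a_k$, we have
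\begin{equation}\label{eq_comm}
\Vert(\ad a_1)\cdots(\ad a_k)B\Vert_{L^2\to L^2}\leq C_B\prod_{j=1}^k\Vert a_j\Vert_{H^s}.
\end{equation}
This is an elementary case of the estimates of Coifman and Meyer \cite{CM}, and can be checked as follows.

The commutators multiply the kernel of $B$ by $\prod_j(a_j(x)-a_j(y))$, so the estimate is clear for smoothing operators. By a partition of unity, we may thus assume that $B=b(x,D)$ on $\R^d$, with $b$ compactly supported in $x$, and that the $a_j$ are compactly supported. Write each $a_j$ as a Fourier integral. The iterated commutator of $B$ with the functions $e^{ix\cdot\eta_j}$ is $\pm e^{ix\cdot\sum_j\eta_j}c(x,D)$, where $c$ is the $k$-th finite difference of $b$ in $\xi$ with increments $\eta_1,\dots,\eta_k$.

The derivatives of order $k$ in $\xi$ of $\partial_x^\gamma b$ are bounded, so $\vert\partial_x^\gamma c\vert\leq C_\gamma\prod_j\vert\eta_j\vert$ for all $\gamma$. Taking the Fourier transform of $c$ in $x$, we deduce that $\Vert c(x,D)\Vert_{L^2\to L^2}\leq C\prod_j\vert\eta_j\vert$. Finally, $\int\vert\eta\vert\,\vert\hat a_j(\eta)\vert\,\d\eta\leq C\Vert a_j\Vert_{H^s}$ because $s>d/2+1$. This proves \eqref{eq_comm}.

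\paragraph{Step 2: smoothness on $L^2(M)$.}
For $B$ of order at most $k$, for a smooth diffeomorphism $\varphi$ and smooth functions $a=(a_1,\dots,a_k)$, set
$$
\mathcal{K}^k_B(\varphi)(a)=(\ad a_1)\cdots(\ad a_k)B^\varphi.
$$
Apply \eqref{eq_comm} to the functions $a_j\circ\varphi^{-1}$. We find that $\mathcal{K}^k_B(\varphi)$ extends to a bounded $k$-linear mapping from $H^s(M)^k$ to the bounded operators on $L^2(M)$, with a norm which is locally bounded on $\Ds$.

For a vector field $u=\sum_iu^iZ_i$, we have the identity
$$
uB-Bu=\sum_i\Big(u^i[Z_i,B]+(\ad u^i)(BZ_i)+B\circ(Z_iu^i)\Big),
$$
where $(Z_iu^i)$ is a function. Along a smooth path of smooth diffeomorphisms with $\dot\varphi=v=u\circ\varphi$, the derivative of $B^\varphi$ is $(uB-Bu)^\varphi$. As multiplication operators commute with each other, we obtain, on smooth functions,
\begin{equation}\label{eq_derivative}
\begin{aligned}
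\frac{\d}{\d t}\mathcal{K}^k_B(\varphi)(a)=\sum_i\Big(&v^i\,\mathcal{K}^k_{[Z_i,B]}(\varphi)(a)+\mathcal{K}^{k+1}_{BZ_i}(\varphi)(a,v^i)\\
&+\mathcal{K}^k_B(\varphi)(a)\circ(Z_i^\varphi v^i)\Big).
\end{aligned}
\end{equation}
Here $[Z_i,B]$ has order at most $k$, $BZ_i$ has order at most $k+1$, and $Z_i^\varphi v^i\in H^{s-1}(M)\subset L^\infty(M)$. The operator norm of the right-hand side is thus locally bounded by $C\Vert v\Vert_{H^s}\prod_j\Vert a_j\Vert_{H^s}$.

Cover $\Ds$ by exponential charts centered at smooth diffeomorphisms. In such a chart, a segment between two nearby smooth diffeomorphisms consists of smooth diffeomorphisms. Integrating \eqref{eq_derivative} along these segments shows that $\mathcal{K}^k_B$ is locally Lipschitz. By density, it extends continuously to $\Ds$, and the integrated identity holds along all short segments. Hence $\mathcal{K}^k_B$ is of class $\mathcal{C}^1$, with differential given by \eqref{eq_derivative}.

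By the same formula, if all the mappings $\mathcal{K}^k_B$ are of class $\mathcal{C}^p$, then they are all of class $\mathcal{C}^{p+1}$. They are therefore smooth. For $k=0$, the extension $\mathcal{K}^0_A(\varphi)$ equals $A^\varphi$, because $A^\varphi f$ is continuous in $\varphi$ for each $f\in L^2(M)$.

\paragraph{Step 3: smoothness on $H^s(M)$.}
Let $0\leq\sigma\leq s-1$ be an integer. Assume that, for every $A$ of order at most $0$, the mapping $\varphi\mapsto A^\varphi$ is smooth with values in the bounded operators on $H^\sigma(M)$. The chain rule gives $Z_j=\sum_i(Z_j\varphi^i)Z_i^\varphi$, and hence
$$
Z_jA^\varphi=\sum_i(Z_j\varphi^i)\big(A^\varphi Z_i^\varphi+[Z_i,A]^\varphi\big).
$$
Thus $A^\varphi$ and all the $Z_jA^\varphi$ depend smoothly on $\varphi$ as operators from $H^{\sigma+1}(M)$ to $H^\sigma(M)$. The mapping $f\mapsto(f,Z_1f,\dots,Z_mf)$ identifies $H^{\sigma+1}(M)$ with a closed subspace of $H^\sigma(M)^{m+1}$. The assumption therefore holds for $\sigma+1$, and the proposition follows by induction from Step 2. \qed

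\end{document}
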